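\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theor}{Theorem}[section]
\newtheorem{cor}[theor]{Corollary}
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\numberwithin{equation}{section}

\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bG{\mathbb{G}}
\def\one{\mathbf{1}}
\def\oP{o_{\mathbb{P}}}
\def\OP{O_{\mathbb{P}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Elementary asymptotics for modified Cox regression with current status data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lifetime may be recorded exactly, be right-censored, or be known only to precede an inspection time. For such data, Bordes, Pardo, Paroissin and Patilea proposed an explicit likelihood-type estimator in the Cox model, and stated that it is consistent and has an i.i.d.\ representation. We give a short proof of these properties, based on one elementary plug-in lemma. It needs no entropy bound, no Donsker class and no functional delta method. The statements themselves must be amended: we show that they are false as printed, because the criterion truncates the two kinds of censored observations differently. Our proof covers the original estimator in every model where the claimed representation is true. After one indicator in the criterion is changed, it covers every admissible truncation point, under the usual and necessary condition of nonsingular information.
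\end{abstract}

\section{Introduction}

In many surveys and medical studies, a subject is known to have experienced an event but the date has been lost. The sample then mixes exact, right-censored and current status observations. In place of the lifetime $T$, one records a duration $X$ and a label $A$ with
\begin{equation}\label{data}
X=T \ \text{ if } A=0,\qquad X<T \ \text{ if } A=1,\qquad X\geq T \ \text{ if } A=2 .
\end{equation}
Turnbull (1974) explained such data by two censoring times, and Kim \emph{et al.} (2010) studied Cox regression under his mechanism. Patilea \& Rolin (2006) used one censoring time, together with a Bernoulli variable which decides whether the date is available. Their mechanism makes the hazard an explicit functional of the law of the data. Bordes, Pardo, Paroissin \& Patilea (2020), hereafter BPPP, combined it with proportional hazards and obtained an explicit criterion for the regression parameter. Aurouet \& Patilea (2025) and Musta \& Patilea (2026) consider the same mechanism, with different, recursive estimators.

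The main results of BPPP are their Theorems 4.1 (consistency) and 4.2 (i.i.d.\ representation). Their argument is the only one we know of. It combines uniform laws of large numbers over VC classes, limits of $U$-statistics, Hadamard differentiability, and empirical processes indexed by estimated functions. It is partly a sketch: the effect of the estimated hazard on the score is not expanded, and the singularity of the score where the cumulative hazard vanishes is not treated.

Our aim is a proof that is both simpler and complete. It rests on three observations.
\begin{itemize}
\item The hazard estimator and the score are both sample means into which an estimated function has been plugged. One lemma, applied twice, linearizes both. The singularity is harmless, because current status observations are rare where the cumulative hazard is small.
\item The first three derivatives of the criterion are bounded by a constant. Hence the probabilistic work is done at one fixed value of the regression parameter at a time, and the Hessian needs no separate study.
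\item Apart from a boundary term, the limit criterion is a Cox partial likelihood plus a Bernoulli likelihood. This gives identification and an invertible Hessian at once.
\end{itemize}
Besides the law of large numbers and Chebyshev's inequality, the only probabilistic result used for the two theorems is the Dvoretzky--Kiefer--Wolfowitz inequality.

The boundary term cannot be ignored. Because of it, \emph{the theorems of BPPP are false as printed}, even with exponential lifetimes and one binary covariate. We therefore prove their conclusions for the original estimator under a condition which we show to be necessary. We also prove them for a corrected estimator, from which the boundary term is removed.

Several ingredients are borrowed. The model, its basic identities, the estimators and the final Taylor expansion are those of BPPP. The use of concavity of the partial likelihood follows Andersen \& Gill (1982). Linearizing a plug-in mean and discarding a degenerate $V$-statistic is a classical device; see Hoeffding (1948) and Newey \& McFadden (1994, section 8). Our lemma is a version of it that is uniform in time and allows an unbounded derivative. For ordinary right-censoring, Lopuha\"a \& Nane (2013) linearize the hazard estimator by a similar decomposition, using bracketing entropy for the cross term.

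Section \ref{sec:model} recalls the model and section \ref{sec:est} defines the two criteria. The results are stated in section \ref{sec:res} and proved in the Appendix.

\section{Right-censored and current status lifetimes}\label{sec:model}

Let $Z\in\bR^q$ be the covariate vector, $T\in(0,\infty]$ the lifetime, $C\in[0,\infty)$ a censoring time and $\Delta$ a Bernoulli variable with mean $p_0$. The observation is $O=(X,A,Z)$, where
$$
(X,A)=\left\{
\begin{array}{ll}
(T,0) & \mbox{if } T\leq C \mbox{ and } \Delta=1,\\
(C,1) & \mbox{if } C<T,\\
(C,2) & \mbox{if } T\leq C \mbox{ and } \Delta=0.
\end{array}\right.
$$
The lifetime follows the model of Cox (1972),
$$
\bP(T>t\mid Z)=\exp\{-e^{\beta_0^\top Z}\Lambda_0(t)\},\qquad \Lambda_0(t)=\int_0^t\lambda_0(s)\,ds .
$$
\begin{itemize}
\item[\textbf{A1:}] Given $Z$, the variables $T$ and $C$ are independent; $\Delta$ is independent of $(T,C,Z)$.
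\end{itemize}
In particular $\bP(T=C)=0$. Put $\delta_k=\one(A=k)$, $H_0(t)=\bP(X\leq t,A=0)$ and $\pi(t|Z)=\bP(T\wedge C\geq t\mid Z)$. By \textbf{A1},
\begin{equation}\label{exact}
\bP(X\in dt,A=0\mid Z)=p_0\,\pi(t|Z)\,e^{\beta_0^\top Z}\Lambda_0(dt),
\end{equation}
and, with $Q=\exp\{-e^{\beta_0^\top Z}\Lambda_0(C)\}$,
\begin{equation}\label{status}
\bP(A=1\mid C,Z)=Q,\qquad \bP(A=2\mid C,Z)=(1-p_0)(1-Q).
\end{equation}
Splitting $\{T\wedge C\geq t\}$ into $\{t\leq T\leq C\}$ and $\{t\leq C<T\}$ gives
\begin{equation}\label{risk}
S(t;\beta):=\bE\big[(\delta_0+p_0\delta_1)e^{\beta^\top Z}\one(X\geq t)\big]=p_0\,\bE\big[\pi(t|Z)e^{\beta^\top Z}\big].
\end{equation}
Thus $H_0(dt)=S(t;\beta_0)\Lambda_0(dt)$. As long as $S$ is positive, the function
$$
\Lambda(t;\beta)=\int_{[0,t]}\frac{H_0(ds)}{S(s;\beta)}
$$
therefore satisfies $\Lambda(t;\beta_0)=\Lambda_0(t)$. We write $\bE_t$ and $\Var_t$ for the mean and variance under the law of $Z$ given $A=0$, $X=t$. By \eqref{exact}, this law has density $p_0\pi(t|z)e^{\beta_0^\top z}/S(t;\beta_0)$ with respect to the law of $Z$.

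\section{Likelihood-type estimation}\label{sec:est}

Let $O_1,\dots,O_n$ be independent copies of $O$, with law $P$ and empirical measure $\bP_n$, and let $\bG_n=\sqrt n(\bP_n-P)$. These measures act on the generic observation $O=(X,A,Z)$, estimated quantities being held fixed. For a fixed threshold $\tau\in(0,\infty)$, put $\bar X=X\wedge\tau$ and $D_k=\delta_k\one(X\leq\tau)$. A term multiplied by a vanishing indicator is zero. Define
\begin{align*}
\widehat p&=\frac{\bP_n\delta_0}{\bP_n(\delta_0+\delta_2)}, &
S_n(t;\beta)&=\bP_n\big[(\delta_0+\widehat p\,\delta_1)e^{\beta^\top Z}\one(X\geq t)\big],\\
\Lambda_n(t;\beta)&=\bP_n\Big[\frac{\delta_0\one(X\leq t)}{S_n(X;\beta)}\Big], &
V_n(\beta)&=e^{\beta^\top Z}\Lambda_n(\bar X;\beta),
\end{align*}
with $\widehat p=1$ if its denominator is zero. The criterion of BPPP (section 3.1), evaluated at $\widehat p$, is
\begin{multline*}
\bP_n\Big[D_0\{\beta^\top Z-\log S_n(X;\beta)\}+D_2\log\big(1-e^{-V_n(\beta)}\big)\Big]\\
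-\int_{[0,\tau]}\bP_n\big[(\delta_0+\delta_1)e^{\beta^\top Z}\one(X\geq t)\big]\,\Lambda_n(dt;\beta).
\end{multline*}
The last integrand is $S_n(t;\beta)+(1-\widehat p)\bP_n[\delta_1e^{\beta^\top Z}\one(X\geq t)]$, so the integral equals $\bP_nD_0+(1-\widehat p)\bP_n[\delta_1V_n(\beta)]$. Up to a term free of $\beta$, the criterion is thus
\begin{equation}\label{crit}
\ell_n(\beta)=\bP_n\Big[D_0\{\beta^\top Z-\log S_n(X;\beta)\}+D_2\log\big(1-e^{-V_n(\beta)}\big)-(1-\widehat p)\,D\,V_n(\beta)\Big]
\end{equation}
with $D=\delta_1$. We call this the \emph{original} criterion. Beyond $\tau$, it drops the observations with $A=2$ from the second term but keeps those with $A=1$ in the third. The \emph{corrected} criterion is \eqref{crit} with $D=D_1$. The two coincide when $\bP(A=1,X>\tau)=0$, for instance when follow-up ends at $\tau$.

For either criterion, let $\widehat\beta$ be any measurable maximizer of $\ell_n$ over the parameter set $B$, and let $\widehat\Lambda(t)=\Lambda_n(t;\widehat\beta)$.

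\section{Asymptotic results}\label{sec:res}

Like \textbf{A1}, the next two assumptions are those of BPPP.
\begin{itemize}
\item[\textbf{A2:}] $Z$ is bounded and $\Var(Z)$ is positive definite; $B\subset\bR^q$ is compact and has $\beta_0$ in its interior; $0<p_0<1$.
\item[\textbf{A3:}] $\bP(A\neq2,\,X\geq\tau)>0$.
\end{itemize}
They do not exclude that no event can occur before $\tau$, or that censoring leaves only one covariate value at risk. The usual information condition of the Cox model does.
\begin{itemize}
\item[\textbf{A4:}] The matrix $I=\int_{[0,\tau]}\Var_t(Z)\,H_0(dt)$ is positive definite.
\end{itemize}
It follows from \textbf{A2} whenever $\Lambda_0(\tau)>0$ and $\bP(C\geq\tau\mid Z)>0$ a.s., since the density defining $\Var_t$ is then positive.

Let $V(\beta)$ and $\ell(\beta)$ be defined like $V_n(\beta)$ and $\ell_n(\beta)$, with $P,p_0,S,\Lambda$ in place of $\bP_n,\widehat p,S_n,\Lambda_n$. Dots denote derivatives in $\beta$. Consider the following property.
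\begin{itemize}
\item[\textbf{M:}] $\beta_0$ is the only maximizer of $\ell$ on $B$, and $J=-\ddot\ell(\beta_0)$ is invertible.
\end{itemize}
BPPP rely on both parts of \textbf{M}. They assert the first in their Lemma 5.1 and suppose the second in the course of their proof. We prove \textbf{M} in cases (a) and (b) below, and we show that it cannot be dropped in case (c).

\begin{theor}[Consistency]\label{th:cons}
Assume \textbf{A1}--\textbf{A3} and one of the following:
\begin{enumerate}
\item[(a)] the criterion is the original one, \textbf{A4} holds and $\bP(A=1,X>\tau)=0$;
\item[(b)] the criterion is the corrected one and \textbf{A4} holds;
\item[(c)] the criterion is the original one and \textbf{M} holds.
\end{enumerate}
Then $\widehat p\to p_0$, $\widehat\beta\to\beta_0$ and $\sup_{t\in[0,\tau]}|\widehat\Lambda(t)-\Lambda_0(t)|\to0$, in probability.
\end{theor}

\begin{theor}[I.i.d.\ representation]\label{th:iid}
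In each case of Theorem \ref{th:cons}, there are centered, uniformly bounded functions $\tilde\ell_t$, given in \eqref{infl}, such that
$$
\sup_{t\in[0,\tau]}\left\|\sqrt n\begin{pmatrix}\widehat p-p_0\\ \widehat\beta-\beta_0\\ \widehat\Lambda(t)-\Lambda_0(t)\end{pmatrix}-\bG_n\tilde\ell_t\right\|=\oP(1).
$$
\end{theor}

\begin{cor}[CLT]\label{cor:clt}
In the same cases, $\sqrt n(\widehat p-p_0,\widehat\beta-\beta_0,\widehat\Lambda-\Lambda_0)$ converges weakly in $\bR^{q+1}\times\ell^\infty([0,\tau])$ to a tight centered Gaussian process with covariance $P[\tilde\ell_s\tilde\ell_t^{\,\top}]$.
\end{cor}

The last result explains why the hypotheses differ from the printed ones. It plays no part in the proofs of the two theorems.

\begin{prop}[Sharpness]\label{prop:sharp}
Assume \textbf{A1}--\textbf{A3} and use the original criterion.
\begin{enumerate}
\item[(i)] Suppose that $C$ is independent of $Z$, $\beta_0\neq0$, $\Lambda_0(\tau)>0$ and $\bP(A=1,X>\tau)>0$. Then \textbf{A4} holds, but $\dot\ell(\beta_0)\neq0$, and $\widehat\beta$ lies outside a fixed neighborhood of $\beta_0$ with probability tending to one.
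\item[(ii)] If $\widehat\beta-\beta_0=\OP(n^{-1/2})$ for every choice of the maximizer, then \textbf{A4} and \textbf{M} hold.
\end{enumerate}
\end{prop}

For example, let $Z$ be Bernoulli with mean $1/2$, let $C$ be standard exponential and independent of $Z$, and take $\lambda_0=1$, $\beta_0=\log2$, $p_0=1/2$, $\tau=1$, $B=[0,1]$. All the assumptions of BPPP are met, and (i) contradicts their Lemma 5.1 and their Theorems 4.1 and 4.2. By (ii), case (c) contains every model in which the conclusion of their Theorem 4.2 is true. All these statements concern a fixed $\tau$, as theirs do. They say nothing about the data-dependent threshold that BPPP suggest for practical use.

\section{Appendix}

\subsection{Notation and bounds}

Throughout, \textbf{A1}--\textbf{A3} hold and $D$ is either $\delta_1$ or $D_1$. We also suppose $H_0(\tau)>0$. Otherwise $\ell_n$, $\ell$ and $I$ vanish identically, so that both \textbf{A4} and \textbf{M} fail. Fix an open ball $B'\supset B$. The letter $K$ stands for finite constants depending only on the model, $\tau$ and $B'$. Matrices carry the operator norm, and $\|\cdot\|_\infty$ is the supremum over $[0,\tau]$. A possible observation is written $o=(x,a,z)$, with $\bar x=x\wedge\tau$, and $P$-null sets of such points are ignored. We shall use the decomposition
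\begin{equation}\label{psi}
\log(1-e^{-v})=\log v+\psi(v),\qquad \psi(v)=\log\int_0^1e^{-uv}du,
\end{equation}
in which $\psi$ is smooth on all of $\bR$.

Let $\Omega_n$ be the event on which $\widehat p\geq p_0/2$, the empirical frequency of $\{A\neq2,X\geq\tau\}$ is at least half its probability, and for each $i$ with $A_i=2$, $X_i\leq\tau$, there is a $j$ with $A_j=0$, $X_j\leq X_i$.

\begin{lem}\label{lem:bounds}
We have $P[D_2/H_0(X)]<\infty$ and $\bP(\Omega_n)\to1$. On $\Omega_n$, for $t\leq\tau$, $\beta\in B'$ and $j=1,2,3$,
$$
1/K\leq S_n\leq K,\quad \Lambda_n\leq K,\quad \|\partial_\beta^jS_n\|\leq K,\quad \|\partial_\beta^j\Lambda_n\|\leq K\Lambda_n,\quad \|\partial_\beta^j\ell_n\|\leq K .
$$
The same bounds hold for $S$, $\Lambda$ and $\ell$, and $H_0(t)/K\leq\Lambda(t;\beta)\leq KH_0(t)$.
\end{lem}

\begin{proof}
The bounds on $S_n$, $S$, $\Lambda_n$ and $\Lambda$ themselves are immediate from \textbf{A2}, \textbf{A3} and the definition of $\Omega_n$. By \eqref{status}, $\bP(A=2\mid C,Z)\leq e^{\beta_0^\top Z}\Lambda_0(C)\leq KH_0(C)$ when $C\leq\tau$. Hence $H_0(X)>0$ a.s.\ on $\{D_2=1\}$, and $P[D_2/H_0(X)]\leq K$.

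The first two requirements of $\Omega_n$ hold with probability tending to one, by the law of large numbers. The third fails with probability at most $P[D_2\,n\{1-H_0(X)\}^{n-1}]$. This tends to zero by dominated convergence, since $n(1-u)^{n-1}\leq1/u$ on $(0,1]$.

For nonnegative functions $F$ of $\beta$, consider the property $\|\partial_\beta^jF\|\leq KF$, $j=1,2,3$. It holds for $e^{\beta^\top z}$. It is preserved, with the same constant, by sums and integrals with nonnegative weights. It is also preserved, with a new constant, by products and by reciprocals of positive functions. So it holds in turn for $S_n$, $1/S_n$, $\Lambda_n$ and $V_n$. For positive $F$, it bounds the first three derivatives of $\log F$. On $\Omega_n$ we have $V_n\leq K$, and $V_n>0$ at the sample points with $D_2=1$. The bound for $\ell_n$ now follows from \eqref{crit} and \eqref{psi}. The same reasoning applies to $\ell$, which is finite because $D_2|\log V|\leq KD_2/H_0(X)$. The bounds justify differentiation under the integrals.
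\end{proof}

\subsection{I.i.d.\ representations for a fixed $\beta$}

Call a sequence of random functions $Y_n:[0,\tau]\to\bR^d$ \emph{linear, with limit $y$ and influence function $f$}, if $y$ and $(t,o)\mapsto f_t(o)$ are bounded and measurable, $Pf_t=0$, and
$$
\|Y_n-y\|_\infty=\OP(n^{-1/2}),\qquad \sup_{t\in[0,\tau]}\big\|\sqrt n\{Y_n(t)-y(t)\}-\bG_nf_t\big\|=\oP(1).
$$
Random vectors are regarded as constant functions. Linearity is preserved by forming vectors and sums. It is also preserved by products, since the product of two errors is $\OP(1/n)$.

For bounded $h$, the functions
\begin{equation}\label{basic}
t\mapsto\bP_n[h\,\one(\bar X\leq t)]\quad\text{and}\quad t\mapsto\bP_n[h\,\one(\bar X\geq t)]\quad\text{are linear.}
\end{equation}
Only the rate needs proof. The empirical distribution function $F_n$ of an i.i.d.\ sample from any $F$ satisfies $\bP(\sqrt n\sup|F_n-F|>u)\leq2e^{-2u^2}$ (Dvoretzky \emph{et al.}, 1956; Massart, 1990). We may suppose $0\leq h\leq1$. Then $h\one(\bar X\leq t)=\int_0^1\one(X^u\leq t)\,du$, where $X^u=\bar X$ if $h>u$ and $X^u=\tau+1$ otherwise. Hence $\bE\sup_{t\leq\tau}|\bG_n[h\one(\bar X\leq t)]|\leq2$. Left limits and complements give the second case.

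\begin{lem}[Plug-in]\label{lem:plug}
Let $Y_n$ be linear, with limit $y$ and influence function $f$. Let $\phi(o,w)$ be measurable, and continuously differentiable in $w$ on an open set $W_o$ containing $y(\bar x)$. Denote its value and its Jacobian at $w=y(\bar x)$ by $\phi_0(o)$ and $\phi'(o)$. Suppose that $\phi_0$ is bounded, that $\bP\{Y_n(\bar X_i)\in W_{O_i}\text{ for all }i\leq n\}\to1$, and that
\begin{equation}\label{lip}
\|\phi(o,w)-\phi_0(o)\|\leq m(o)\,\|w-y(\bar x)\|\quad\text{for } w\in W_o,\qquad\text{where } Pm<\infty .
\end{equation}
Then $t\mapsto\bP_n[\one(\bar X\leq t)\,\phi(O,Y_n(\bar X))]$ is linear, with limit $\Phi(t)=P[\one(\bar X\leq t)\phi_0]$ and influence function
\begin{equation}\label{chain}
g_t(o)=\one(\bar x\leq t)\phi_0(o)-\Phi(t)+P\big[\one(\bar X\leq t)\,\phi'(O)f_{\bar X}(o)\big].
\end{equation}
\end{lem}

\begin{proof}
Put $\zeta_n(s)=\bG_nf_s$ and $h_t=\one(\bar X\leq t)\phi'$. Then $\|\zeta_n\|_\infty=\OP(1)$ and $\|h_t\|\leq m$. Let $\omega_\eta(o)$ be the supremum of
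$$
\|\phi(o,w)-\phi_0(o)-\phi'(o)\{w-y(\bar x)\}\|\,/\,\|w-y(\bar x)\|
$$
over $w\in W_o$ with $0<\|w-y(\bar x)\|<\eta$. It is at most $2m$ and tends to zero with $\eta$, so $P\omega_\eta\to0$. It follows that, uniformly in $t$,
\begin{equation}\label{taylor}
\sqrt n\,\bP_n\big[\one(\bar X\leq t)\{\phi(O,Y_n(\bar X))-\phi_0\}\big]=\bP_n[h_t\zeta_n(\bar X)]+\oP(1).
\end{equation}
Indeed, for each $\eta$ the error is at most $\sqrt n\|Y_n-y\|_\infty\bP_n\omega_\eta+\oP(1)\bP_nm$, with probability tending to one.

We claim that $R_n(t)=(\bP_n-P)[h_t\zeta_n(\bar X)]$ is uniformly $\oP(1)$. Fix $t$ first. We have
$$
R_n(t)=n^{-3/2}\sum_{i,j}k(O_i,O_j),\qquad k(o,o')=h_t(o)f_{\bar x}(o')-P[h_tf_{\bar X}(o')],
$$
and $k$ has mean zero in each argument. Suppose that $h_t$ is bounded. In the expansion of $\bE\|\sum k(O_i,O_j)\|^2$, a term vanishes if one of its four indices occurs only once. At most $3n^2$ terms remain, so $\bE\|R_n(t)\|^2=O(1/n)$. In general, replacing $h_t$ by $h_t\one(m\leq L)$ changes $R_n(t)$ by at most $\|\zeta_n\|_\infty(\bP_n+P)[m\one(m>L)]$, which is small in probability for large $L$. Thus $R_n(t)=\oP(1)$.

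Now, as in the proof of the Glivenko--Cantelli theorem, choose $0=s_0<\dots<s_N=\tau$ with $P[m\one(s_{j-1}<\bar X<s_j)]\leq\eta$ for all $j$. Then
$$
\|R_n\|_\infty\leq\max_j\|R_n(s_j)\|+\|\zeta_n\|_\infty\{2\eta+\oP(1)\},
$$
which proves the claim.

We may therefore replace $\bP_n$ by $P$ on the right of \eqref{taylor}. Adding $\bG_n[\one(\bar X\leq t)\phi_0]$ to both sides gives the required expansion, because
$$
\bG_n[\one(\bar X\leq t)\phi_0]+P[h_t\zeta_n(\bar X)]=\bG_ng_t .
$$
This is uniformly $\OP(1)$, by \eqref{basic} and $Pm<\infty$. Finally, $g$ is bounded and centered.
\end{proof}

\begin{lem}\label{lem:lin}
For each $\beta\in B'$, the sequences $\widehat p$, $\Lambda_n(\cdot;\beta)$, $\dot\Lambda_n(\cdot;\beta)$ and $\dot\ell_n(\beta)$ are linear, with limits $p_0$, $\Lambda(\cdot;\beta)$, $\dot\Lambda(\cdot;\beta)$ and $\dot\ell(\beta)$.
\end{lem}

\begin{proof}
\emph{The proportion.} We have $\widehat p-p_0=\bP_n[\delta_0-p_0(\delta_0+\delta_2)]/\bP_n(\delta_0+\delta_2)$, and the numerator is centered. So $\widehat p$ is linear, with influence function
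$$
f^p=\{\delta_0-p_0(\delta_0+\delta_2)\}/P(\delta_0+\delta_2).
$$

\emph{The hazard.} By \eqref{basic} and the product rule, $(S_n,\dot S_n)$ is linear with limit $(S,\dot S)$. Apply Lemma \ref{lem:plug} to it, with $w=(s,\dot s)$ and $\phi=D_0(1/s,-\dot s/s^2)$. By Lemma \ref{lem:bounds}, we can take $W_o=\{\|w\|<L,\ s>1/L\}$ for a large constant $L$, and $m$ constant. Hence $(\Lambda_n,\dot\Lambda_n)$ is linear.

\emph{The score.} Let $Y_n=(\widehat p,S_n,\dot S_n,\Lambda_n,\dot\Lambda_n)$, $w=(p,s,\dot s,v,\dot v)$ and $r=e^{\beta^\top z}$. By \eqref{crit} and \eqref{psi}, $\dot\ell_n(\beta)=\bP_n\phi(O,Y_n(\bar X))$ on $\Omega_n$, and $\dot\ell(\beta)=P\phi_0$, where
$$
\phi(o,w)=D_0\Big(z-\frac{\dot s}{s}\Big)+\big\{D_2\psi'(rv)-(1-p)D\big\}\,r\,(vz+\dot v)+D_2\Big(z+\frac{\dot v}{v}\Big).
$$
Define $W_o$ by $\|w\|<L$, $s>1/L$ and, when $D_2=1$, $\|\dot v\|<Lv$. For large $L$, Lemma \ref{lem:bounds} shows that $y(\bar x)\in W_o$, and that $Y_n(\bar X_i)\in W_{O_i}$ for all $i$ on $\Omega_n$. On $W_o$ the function $\phi$ is bounded, and all its terms except $D_2\dot v/v$ are Lipschitz in $w$, uniformly in $o$. For that term, put $(v_0,\dot v_0)=(\Lambda,\dot\Lambda)(x;\beta)$ and write
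\begin{equation}\label{ratio}
\frac{\dot v}{v}-\frac{\dot v_0}{v_0}=\frac1{v_0}\Big\{(\dot v-\dot v_0)-\frac{\dot v}{v}\,(v-v_0)\Big\}.
\end{equation}
Here $\|\dot v/v\|<L$ and $v_0\geq H_0(x)/K$. So \eqref{lip} holds with $m=K\{1+D_2/H_0(x)\}$, which is integrable by Lemma \ref{lem:bounds}. It remains to use Lemma \ref{lem:plug} at $t=\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{th:cons}}

\begin{lem}\label{lem:id}
If $D=D_1$ a.s.\ and \textbf{A4} holds, then \textbf{M} holds.
\end{lem}

\begin{proof}
Write $\ell=\ell^{(1)}+\ell^{(2)}$, where $\ell^{(1)}(\beta)=P[D_0\{\beta^\top Z-\log S(X;\beta)\}]$. By \eqref{risk}, $S(t;\beta_0+b)=S(t;\beta_0)\,\bE_t[e^{b^\top Z}]$. Therefore
$$
\ell^{(1)}(\beta_0+b)-\ell^{(1)}(\beta_0)=\int_{[0,\tau]}\big\{\bE_t[b^\top Z]-\log\bE_t[e^{b^\top Z}]\big\}H_0(dt).
$$
This is concave in $b$, with gradient $0$ and Hessian $-I$ at $b=0$. So $\beta_0$ is the only maximizer of $\ell^{(1)}$.

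Next, put $Q_\beta=\exp\{-e^{\beta^\top Z}\Lambda(C;\beta)\}$. Since $X=C$ when $A\neq0$, \eqref{status} gives
$$
\ell^{(2)}(\beta)=(1-p_0)\,\bE\big[\one(C\leq\tau)\{(1-Q)\log(1-Q_\beta)+Q\log Q_\beta\}\big],
$$
with $0\log0=0$. The expression in braces is largest when $Q_\beta=Q$, which is the case at $\beta_0$. Thus $\beta_0$ maximizes $\ell^{(2)}$ too, and $\ddot\ell^{(2)}(\beta_0)\leq0$. Hence $\beta_0$ is the only maximizer of $\ell$, and $J\geq I>0$.
\end{proof}

By Lemma \ref{lem:lin}, $\dot\ell_n(\beta)\to\dot\ell(\beta)$ in probability at each point of $B'$. On $\Omega_n$ both functions are $K$-Lipschitz. Using a finite net, we get
\begin{equation}\label{unif}
\varepsilon_n:=\sup_{\beta\in B'}\|\dot\ell_n(\beta)-\dot\ell(\beta)\|=\oP(1).
\end{equation}
Integration along segments shows that $\ell_n-\ell$ varies by at most $K\varepsilon_n$ over $B'$. Consequently
\begin{equation}\label{nearmax}
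\ell(\widehat\beta)\geq\max_B\ell-\oP(1).
\end{equation}
By Lemma \ref{lem:id}, \textbf{M} holds in all three cases of the theorem. As $\ell$ is continuous and $B$ is compact, \eqref{nearmax} gives $\widehat\beta\to\beta_0$ in probability. The other assertions follow from Lemma \ref{lem:lin} and the bound $\|\widehat\Lambda-\Lambda_n(\cdot;\beta_0)\|_\infty\leq K\|\widehat\beta-\beta_0\|$ on $\Omega_n$. \qed

\subsection{Asymptotic normality}

\begin{proof}[Proof of Theorem \ref{th:iid}]
Third derivatives are bounded on $\Omega_n$. Comparing the Hessians with difference quotients of the gradients, we obtain $\|\ddot\ell_n(\beta_0)+J\|\leq2\varepsilon_n/\eta+K\eta$ for every small $\eta>0$. Hence $\ddot\ell_n(\beta_0)=-J+\oP(1)$. With probability tending to one, $\widehat\beta$ is interior to $B$, so that $\dot\ell_n(\widehat\beta)=0$. Taylor's formula then gives
\begin{equation}\label{score}
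\dot\ell_n(\beta_0)=\{J+\oP(1)\}(\widehat\beta-\beta_0).
\end{equation}
Let $f^\ell$ and $f^\Lambda_t$ be the influence functions of $\dot\ell_n(\beta_0)$ and $\Lambda_n(t;\beta_0)$, as given by \eqref{chain}. Since $\dot\ell(\beta_0)=0$ and $J$ is invertible, $\sqrt n(\widehat\beta-\beta_0)=\bG_nJ^{-1}f^\ell+\oP(1)$. By Lemmas \ref{lem:bounds} and \ref{lem:lin}, uniformly in $t$,
$$
\widehat\Lambda(t)=\Lambda_n(t;\beta_0)+\dot\Lambda(t;\beta_0)^\top(\widehat\beta-\beta_0)+\OP(1/n).
$$
The theorem follows, with
\begin{equation}\label{infl}
\tilde\ell_t=\begin{pmatrix}f^p\\ J^{-1}f^\ell\\ f_t^\Lambda+\dot\Lambda(t;\beta_0)^\top J^{-1}f^\ell\end{pmatrix}.
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
By \eqref{chain}, the last component of $\tilde\ell_t(o)$ has the form $D_0\one(x\leq t)/S(x;\beta_0)+\int_0^tu(s,o)H_0(ds)$, with $u$ bounded. It is thus a difference of two uniformly bounded, nondecreasing c\`adl\`ag processes. Every such process satisfies the central limit theorem in $\ell^\infty([0,\tau])$; see van der Vaart \& Wellner (1996), Example 2.11.16. This gives tightness, and the multivariate central limit theorem identifies the limit.
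\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

Note that \eqref{unif} and \eqref{nearmax} use neither \textbf{A4} nor \textbf{M}, and that \eqref{score} requires only the consistency of $\widehat\beta$.

\subsubsection{Inconsistency}

Put $r=e^{\beta_0^\top Z}$. Here $\pi(t|Z)=\bP(C\geq t)e^{-r\Lambda_0(t)}>0$ for $t\leq\tau$, so \textbf{A4} holds. By \eqref{risk},
$$
\frac{\beta_0^\top\dot S(t;\beta_0)}{S(t;\beta_0)}=\mu(\Lambda_0(t)),\qquad\text{where}\quad \mu(u)=\frac{\bE[re^{-ur}\log r]}{\bE[re^{-ur}]}.
$$
The derivative $\mu'(u)$ is minus the covariance of $r$ and $\log r$ under the law reweighted by $re^{-ur}$. Since $\beta_0\neq0$, \textbf{A2} implies that $r$ is not constant. So $\mu$ is strictly decreasing.

The original limit criterion is the corrected one minus $(1-p_0)P[\delta_1\one(X>\tau)V(\beta)]$. The corrected one has gradient zero at $\beta_0$, by Lemma \ref{lem:id}. On $\{X>\tau\}$,
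$$
\beta_0^\top\dot V(\beta_0)=r\int_0^{\Lambda_0(\tau)}\{\log r-\mu(u)\}\,du .
$$
Using \eqref{status} and the independence of $C$ and $Z$, we find
$$
\beta_0^\top\dot\ell(\beta_0)=(1-p_0)\int\bE\big[re^{-r\Lambda_0(x)}\big]\int_0^{\Lambda_0(\tau)}\{\mu(u)-\mu(\Lambda_0(x))\}\,du\;\bP(C\in dx).
$$
The outer integral is over $\{x>\tau:\Lambda_0(x)<\infty\}$, a set of positive probability because $\bP(A=1,X>\tau)>0$. Its integrand is positive, so $\dot\ell(\beta_0)\neq0$. By \eqref{unif}, with probability tending to one, $\dot\ell_n$ has no zero in some fixed open ball around $\beta_0$ contained in $B$. That ball then contains no maximizer. \qed

\subsubsection{Necessity of \textbf{A4} and \textbf{M}}

The hypothesis of (ii) excludes $\ell_n\equiv0$. So $H_0(\tau)>0$, and $t_0=\sup\{t:\Lambda_0(t)=0\}$ is less than $\tau$. For $b\neq0$, the function
$$
\sigma_b(t)=S(t;\beta_0)\Var_t(b^\top Z)=p_0\min_{c\in\bR}\bE\big[\one(T\wedge C\geq t)\,e^{\beta_0^\top Z}(b^\top Z-c)^2\big]
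$$
is nonincreasing on $[0,\tau]$. Suppose that $\sigma_b(t_0+)=0$. Then $b^\top Z$ is a.s.\ constant on $\{T\wedge C>t_0\}$. This event equals $\{X>t_0\}$ a.s., because $T>t_0$ a.s. Observations with $X\leq t_0$ contribute nothing to \eqref{crit}, so $\ell_n$ is constant in the direction $b$. A maximizer can then be chosen on the boundary of $B$, contrary to the hypothesis. Therefore
\begin{equation}\label{sigma}
\sigma_b(t_0+)>0\qquad\text{for all } b\neq0 .
\end{equation}
As $b^\top Ib=\int_0^\tau\sigma_b\,d\Lambda_0$, this proves \textbf{A4}. The same argument applies to the corrected criterion.

By \eqref{nearmax}, $\beta_0$ maximizes $\ell$ on $B$, so $\dot\ell(\beta_0)=0$. If \textbf{M} fails, there is a $b\neq0$ for which one of the following holds.
\begin{itemize}
\item $Jb=0$. Put $G_n=b^\top\dot\ell_n(\beta_0)$. It is linear with limit $0$, and $\sqrt nG_n=\oP(1)$ by \eqref{score}.
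\item $\beta_1=\beta_0+b$ is another maximizer of $\ell$ on $B$. Put $G_n=\ell_n(\beta_1)-\ell_n(\beta_0)$. Then $G_n\leq\ell_n(\widehat\beta)-\ell_n(\beta_0)=\OP(1/n)$. Moreover, $G_n$ is linear with limit $0$. To see this, apply Lemma \ref{lem:plug} as for the score, with $Y_n$ made of $\widehat p$ and of $S_n,\Lambda_n$ at $\beta_0$ and $\beta_1$. The only singular term is $D_2\log\{\Lambda_n(X;\beta_1)/\Lambda_n(X;\beta_0)\}$. This ratio and its limit lie in $(1/K,K)$, where the logarithm is Lipschitz, so \eqref{ratio} again gives \eqref{lip}.
\end{itemize}
In both cases $\sqrt nG_n$ has a centered normal limit and is bounded above by $\oP(1)$. Its influence function $g$ must therefore vanish a.s.

Compare two points $o=(x,0,z)$ and $o'=(x,0,z')$ with $x\leq\tau$. The function $f^p$ takes the same value at both. The influence functions of $S_n(t;\beta)$ and $\dot S_n(t;\beta)$ differ there by at most $K\one(t\leq x)$. In each use of \eqref{chain}, they are integrated only against a bounded multiple of $D_0\,dP$. It follows first that the influence functions of $\Lambda_n(t;\beta)$ and $\dot\Lambda_n(t;\beta)$ differ at $o$ and $o'$ by at most $KH_0(x)$, and then, as $Pm<\infty$, that
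$$
|g(o)-g(o')-b^\top(z-z')|\leq KH_0(x).
$$
Since $g=0$ a.s., we get $\Var_t(b^\top Z)\leq KH_0(t)^2$ for $H_0$-almost every $t\leq\tau$. Letting $t\downarrow t_0$ through such points gives $\sigma_b(t_0+)=0$, which contradicts \eqref{sigma}. Hence \textbf{M} holds. \qed

\end{document}
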